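# Large deviations of the excess risks in bounded least-squares regression, and a √n barrier for localized bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least-squares regression with random design on a linear model of dimension $D=O(n/\ln^2 n)$. The response and the projection of the regression function are bounded, and the heteroscedastic noise level is bounded below. We ask how likely the true and empirical excess risks are to depart from their common first-order equivalent. On every model with a localized basis, with probability at least $e^{-C\sqrt n}$, some least-squares solution has a true excess risk of at least twice this equivalent. The exponent $\sqrt n$ is attained. For each model with bounded envelope and small bias, we determine the exponent up to constant factors. For localized bases and $D\to\infty$, upper deviations of the worst solution have the Gaussian large deviation rate if and only if $D=o(\sqrt n)$. Lower deviations of both excess risks have the Gaussian rate in the whole range.

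**Keywords:** Least-squares regression, Excess risk, Lower bounds, Large deviations, Localized basis, Smallest eigenvalue.

## 1 Introduction

The slope heuristics of Birgé and Massart [4], extended to random design by Arlot and Massart [1], rests on the equivalence of the true and empirical excess risks on a fixed model. Saumard [16] proved this equivalence in bounded heteroscedastic regression, for linear models with a localized basis on which the estimator is consistent in sup-norm. If $\ln^2n\lesssim D\lesssim n/\ln^2n$, both excess risks equal $(1+o(1))\,\mathcal C/n$ with probability $1-O(n^{-\alpha})$. Here $\mathcal C$ is an explicit complexity of order $D$. Wavelet and Fourier models were treated later in [14, 17].

Our purpose is to find how far the confidence level in this theorem can be raised. For fixed $D$, both excess risks behave like $|Z|^2/n$ for a Gaussian vector $Z$. This suggests that a deviation by a constant factor has probability $e^{-\Theta(D)}$. Two remarks in [16] bear on the question. In its Section 3, the quadratic part of the contrast can no longer be neglected directly once $D$ reaches $\sqrt n$, and sup-norm consistency is used to get past this point. Its Section 5.4 suggests that the empirical excess risk is the better concentrated of the two.

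We show that $\sqrt n$ is a real threshold, and that the localized basis assumption itself forces it. We keep the boundedness assumptions and the upper bound on $D$ of [16], but do not assume sup-norm consistency. Upper deviations of the true excess risk refer throughout to the worst least-squares solution.

* On every model with a localized basis, the true excess risk reaches $2\mathcal C/n$ with probability at least $c\,e^{-C\min(D,\sqrt n)}$.
* For $D\ge\sqrt n$, the exponent lies between $n/D$ and $\sqrt n$, up to constants. Both ends are attained, the smaller one by the piecewise polynomials of [16]. When the bias is small, we identify the exponent for each model.
* When the bias is small, the empirical excess risk keeps an exponent of order at least $D$. Without a condition on the bias, this fails.
* For localized bases and $D\to\infty$, lower deviations of both risks have exactly the Gaussian rate. Upper deviations of the true excess risk have it if and only if $D=o(\sqrt n)$.

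Existing bounds do not decide these questions. Analyses based on matrix concentration [6, 8] reach exponents of order $n/D$. Small-ball and moment conditions give larger exponents [9, 11, 13, 15], but the small-ball constants of the classical localized models degenerate with $D$ [17]. Lecué and Mendelson [11] construct a particular dictionary on which least squares performs badly, while our lower bound applies to every model. Gaussian-type bounds for the squared norm of a sum of independent vectors are given in [18]. In proportional dimension, with Gaussian-type designs, large deviations of regression losses are studied in [2, 23], and [23] also finds an asymmetry between the two tails.

Section 2 sets the notation and Section 3 explains the ideas. The theorems are stated in Section 4. Sections 5 and 6 treat piecewise polynomials and two extremal examples. Proofs are in Section 7.

## 2 Regression framework and notations

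We observe $n$ independent copies of $(X,Y)$, of law $P$, with regression function $s_*(x)=\mathbb E[Y|X=x]$ and noise level $\sigma^2(x)=\operatorname{Var}(Y|X=x)$. The empirical measure is $P_n$. Let $M\subset L_2(P^X)$ be a linear model of dimension $D$, let $s_M$ be the projection of $s_*$ onto $M$, and let $B=\|s_*-s_M\|_2^2$ be the bias.

Put $Ks(x,y)=(y-s(x))^2$. A least-squares estimator is any minimizer $s_n$ of $P_nKs$ on $M$. Its true excess risk is $\|s_n-s_M\|_2^2$. We set
$$p_1=\sup_{s_n}\|s_n-s_M\|_2^2,\qquad p_2=P_n(Ks_M-Ks_n).$$
Thus $p_1=+\infty$ when the minimizer is not unique. The empirical excess risk $p_2$ is the same for all minimizers.

Fix an orthonormal basis $(\varphi_k)$ of $M$. Write $v=(\varphi_k(X))_{k\le D}$ and $e=Y-s_M(X)$, so that $\mathbb E[vv^\top]=I$ and $\mathbb E[ev]=0$. Define
$$G=\frac1n\sum_{i=1}^nv_iv_i^\top,\qquad S=\frac1{\sqrt n}\sum_{i=1}^ne_iv_i,\qquad \Gamma=\mathbb E[e^2vv^\top],\qquad \mathcal C=\operatorname{tr}\Gamma .$$
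In the notation of [16], $\mathcal C=D\mathcal K_{1,M}^2/4$. We let $Z\sim\mathcal N(0,\Gamma)$, and write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and $\ell_\infty$ norms.

For $s=s_M+n^{-1/2}\sum_kb_k\varphi_k$, we have
$$nP_n(Ks_M-Ks)=f(b):=2\langle b,S\rangle-\langle b,Gb\rangle .$$
The estimators therefore correspond to the solutions of $G\hat b=S$. The true excess risk is $|\hat b|^2/n$, and $np_2=\max f=\langle\hat b,G\hat b\rangle$.

## 3 Outline of the approach

Suppose that we want to move the estimator by a function $s\in M$. Where $|s|$ is small, we can shift the mean of the noise by $s$, at an entropy cost of order $s^2$ per observation. Where $|s|$ is large, bounded noise cannot follow. We can instead ask that no observation fall there, at a cost of order one per missing observation. This leads to the quantity
$$\mathcal E(\rho)=\min\Big\{n\,\mathbb E\big[s^2(X)\wedge1\big]\ :\ s\in M,\ \|s\|_2^2=\rho\Big\}.$$
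It is nondecreasing in $\rho$, and at most the Gaussian cost $n\rho$. A localized basis always contains a function with $L_1$ norm $O(D^{-1/2})$, which gives $\mathcal E(D/n)=O(\sqrt n)$.

To show that no mechanism is much cheaper, we need a lower bound on the smallest eigenvalue of $G$. A net of the unit sphere is too large for this, since $\mathcal E(\rho)$ may be far smaller than $D$. We use half of the sample to confine the small eigenvalues to a subspace of low dimension. We then add the other observations one at a time.

For lower deviations, the localized basis helps. The summands of $S$ are small in $\ell_1$, which allows a Gaussian comparison at exponential scale for a truncated version of $|S|^2$. Up to a small error, this truncated norm bounds both excess risks from below.

## 4 Deviations of the true and empirical excess risks

### 4.1 Main assumptions

The first four assumptions are those of [16].

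* **(H1)** $|Y|\le A$ a.s. and $\|s_M\|_\infty\le A$.
* **(H2)** $\sigma(X)\ge\sigma_{\min}>0$ a.s.
* **(H3)** Bounded envelope: $\sum_k\varphi_k^2\le r^2D$.
* **(H4)** Localized basis: the basis is chosen so that $\sum_k|\varphi_k|\le r\sqrt D$.
* **(HD)** $D\le A_+n/(\ln n)^2$.

Assumption (H4) implies (H3). Under (H1) and (H2), we have $|e|\le2A$ and $\sigma_{\min}^2I\preceq\Gamma\preceq4A^2I$.

Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants depending only on $A,\sigma_{\min},r,A_+$ and on the fixed parameters of a statement, such as $\varepsilon$ or $u$. Their values may change from line to line.

### 4.2 Theorems

**Theorem 1.** *Assume (H1) and (H2). There are constants $\rho_0\in(0,1)$, $c$ and $C$, depending only on $A$ and $\sigma_{\min}$, such that for all $n$ and $0<\rho\le\rho_0$,*
$$\mathbb P(p_1\ge\rho)\ge c\exp\big(-C\,\mathcal E(\rho)\big).\tag{1}$$
*If (H4) also holds, then for every $R>0$ with $RD/n\le\rho_0$,*
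$$\mathbb P\Big(p_1\ge\frac{RD}n\Big)\ge c\exp\Big(-C\min\big\{RD,\ r\sqrt{Rn}\big\}\Big).\tag{2}$$

The next theorem shows that, for small bias, the exponent in (1) has the right order on each model.

**Theorem 2.** *Assume (H1), (H2), (H3) and (HD), and fix $\varepsilon>0$. The following holds for $n\ge n_0$ and $(1+\varepsilon)\mathcal C/n\le\rho\le1$.*

*(i) If $nB\le c\,\mathcal E(\rho)$, then $\mathbb P(p_1\ge\rho)\le C\exp(-c\,\mathcal E(\rho))$.*

*(ii) If $B\le c\rho$, then $\mathbb P(p_2\ge\rho)\le C\exp(-cn\rho)$.*

*(iii) Whatever the bias, both probabilities are at most $C\exp(-c\min\{D,n/D\})$.*

Part (iii) is the standard bound, in the spirit of [8], and is included for comparison.

In the last two theorems, the model and the law depend on $n$, while the constants in the assumptions stay fixed. For $0<y<\mathcal C$, the Cramér transform of $|Z|^2$ is
$$\mathcal I(y)=\sup_{t\ge0}\Big\{\frac12\ln\det(I+t\Gamma)-\frac{ty}2\Big\}.$$
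If $\Gamma$ is a multiple of the identity, then $\mathcal I(u\mathcal C)=\frac D2(u-1-\ln u)$.

**Theorem 3.** *Assume (H1), (H2), (H4), (HD) and $D\to\infty$. Let $p$ be either $p_2$ or the true excess risk of any least-squares estimator. For every fixed $u\in(0,1)$,*
$$\ln\mathbb P(np\le u\mathcal C)=-\mathcal I(u\mathcal C)+o(D).$$

**Theorem 4.** *Under the assumptions of Theorem 3, the relation*
$$\ln\mathbb P(np_1\ge u\mathcal C)=\ln\mathbb P(|Z|^2\ge u\mathcal C)+o(D)\tag{3}$$
*holds for every fixed $u>1$ if and only if $D=o(\sqrt n)$. In that case it also holds for $p_2$.*

### 4.3 Some additional comments

By (2), the failure probability $5n^{-\alpha}$ in the upper bound for the true excess risk in [16, Theorem 2] cannot be brought below $e^{-C\sqrt n}$ on any admissible model, if the bound is to cover all least-squares solutions.

Assume (H4), $D\gg\sqrt n$ and $B=o(D/n)$. By (2) and Theorem 2(ii), for each fixed $R$ the event $p_1\ge Rp_2$ has probability at least $e^{-C_R\sqrt n}$ for large $n$. In contrast, $p_2$ leaves $(1\pm\varepsilon)\mathcal C/n$ with probability at most $e^{-cD}$. In this sense the empirical excess risk does concentrate better. Theorems 3 and 4 show that, at this scale, there is no such difference for lower deviations or for $D=o(\sqrt n)$.

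Theorem 1 counts non-uniqueness as a failure. For histograms, it says nothing about a particular rule for filling empty cells. For piecewise affine functions, Corollary 5 shows that no choice of minimizer helps.

Two questions remain open. We do not determine the exact rate function when $D\asymp\sqrt n$, nor the exponent of a general model with large bias.

## 5 The case of piecewise polynomials

Lemmas 4 and 7 of [16] verify (H4) for histograms and piecewise polynomials on lower-regular partitions. For polynomials, the design density is assumed bounded below. These models have the smallest exponent that Theorem 2(iii) allows.

**Corollary 5.** *Let $M$ consist of the piecewise polynomials of degree at most $d$ on $m$ cells, with $d$ fixed and $D=(d+1)m$. Assume (H1), (H2), (H4) and (HD), and fix $\varepsilon>0$. For $n\ge n_0$,*
$$c\,e^{-C\min\{D,n/D\}}\le\mathbb P\Big(p_1\ge(1+\varepsilon)\frac{\mathcal C}n\Big)\le C\,e^{-c\min\{D,n/D\}} .$$
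*Suppose moreover that $d=1$, that $X$ is uniform on $[0,1]$, and that the cells are $m\ge2$ intervals of equal length. Then, with probability at least $e^{-6n/D}$, every least-squares estimator has true excess risk at least $cn$.*

## 6 Two extremal examples

The first example shows that the exponent $\sqrt n$ in (2) cannot be lowered.

**Proposition 6.** *Let $n\ge9$ and $D\ge\sqrt n$. There are a model and a law with $B=0$ that satisfy (H1), (H2) and (H4) with $A=\sigma_{\min}=1$ and $r=\sqrt2$, and for which $\mathcal E(D/n)\ge\sqrt n/8$. Under (HD), for fixed $\varepsilon>0$ and $n\ge n_0$, they satisfy*
$$e^{-C\sqrt n}\le\mathbb P\big(p_1\ge(1+\varepsilon)\mathcal C/n\big)\le e^{-c\sqrt n}.$$

The second shows that Theorem 2(ii) needs a condition on the bias.

**Proposition 7.** *For every $D$, there are a model and a law that satisfy (H1), (H2) and (H4) with $A=2$, $\sigma_{\min}=1$ and $r=\sqrt2$, and such that $\mathbb P(p_2\ge1/4)\ge\frac12e^{-n/D}$ for $n\ge n_0$.*

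## 7 Proofs

We first treat the examples, and then the theorems. Technical lemmas are in Section 7.3, and the classical inequalities we use are listed in Section 7.4.

### 7.1 Proofs of Sections 5 and 6

**Proof of Corollary 5.** Some cell has probability at most $1/m$. A multiple of its indicator gives $\mathcal E(\rho)\le\min\{n\rho,n/m\}$. The two-sided bound follows from (1) and Theorem 2(iii).

For the second claim, consider the following event: the first cell contains exactly two design points, they are within $1/(mn)$ of each other, and their responses differ by at least $\sigma_{\min}$. Given the design, the squared difference of two responses has mean at least $2\sigma_{\min}^2$ and is at most $4A^2$. The event therefore has probability at least
$$\binom n2m^{-2}(1-1/m)^{n-2}\cdot\frac cn\ \ge\ e^{-3n/m},$$
by (HD). On this event, every estimator interpolates the two points, so its slope on the cell is at least $\sigma_{\min}mn$ in absolute value. Hence $\|s_n\|_2^2\ge\sigma_{\min}^2n^2/(12m)$, while $\|s_M\|_2\le A$. ∎

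**Proof of Proposition 6.** Let $q=\lceil2D/\sqrt n\rceil$, so that $q\le3D/\sqrt n\le D$. Draw $X\in\mathbb R^D$ in one of two ways, each with probability $1/2$:

* one uniformly chosen coordinate equals $\pm\sqrt{(2-1/q)D}$;
* the coordinates in a uniformly chosen set of size $q$ equal $\pm\sqrt D/q$.

The other coordinates vanish, and the signs are independent and fair. On the support of $X$, the coordinate functions are orthonormal and satisfy (H4) with $r=\sqrt2$. Let $M$ be their span and let $Y$ be an independent fair sign. Then $B=0$ and $\mathcal C=D$.

Let $h=\langle a,X\rangle$ with $|a|=1$. Write $\mathbb E'$ for expectation given the second way of drawing $X$. Then
$$\mathbb E'h^2=\frac1q,\qquad \mathbb E'h^4\le\frac D{q^3}+\frac3{q^2}\le\frac{4D}{q^3}.$$
Since $y\wedge\lambda\ge y-y^2/(4\lambda)$, we obtain
$$n\,\mathbb E\Big[\frac Dnh^2\wedge1\Big]\ge\frac D2\Big(\frac1q-\frac{D^2}{nq^3}\Big)\ge\frac{3D}{8q}\ge\frac{\sqrt n}8 .$$
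The last claim follows from (2) and Theorem 2(i). ∎

**Proof of Proposition 7.** Let $X$ equal $0$ with probability $1/2$, and each of $1,\dots,D$ with probability $1/(2D)$. Let $M$ be spanned by
$$s=\mathbf 1_{\{0\}}-D\,\mathbf 1_{\{1\}},\qquad \mathbf 1_{\{2\}},\ \dots,\ \mathbf 1_{\{D\}} .$$
After normalization, these functions have disjoint supports and are bounded by $\sqrt{2D}$. Let $Y$ be $\mathbf 1_{\{0,1\}}(X)$ plus an independent fair sign. Then $s_*\perp M$, so $s_M=0$.

With probability at least $e^{-n/D}$, no design point equals $1$. On this event,
$$p_2\ge P_n(K0-Ks)=P_n\big((2Y-1)\mathbf 1_{\{X=0\}}\big).$$
Conditionally on the event, the right side is an average of i.i.d. bounded variables with mean at least $1/2$. Chebyshev's inequality concludes. ∎

### 7.2 Proofs of the theorems

**Proof of Theorem 1.** Put $\tau=\min\{1,\sigma_{\min}^2/(4A)\}$ and $\rho_0=\tau^2/2$. Let $s$ attain the minimum $x=\mathcal E(\rho)$. Then
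$$\mathbb P(|s(X)|>\tau)\le\frac x{n\tau^2}\le\frac12 .$$
With probability at least $e^{-2x/\tau^2}$, all design points therefore satisfy $|s(X_i)|\le\tau$. Given this event, $\sum_is^2(X_i)$ has mean at most $2x$, so it is at most $4x$ with probability at least $1/2$. Fix a design with both properties. If $G$ is singular, then $p_1=\infty$, so assume it is not.

Write $\eta_i=Y_i-s_*(X_i)$. Since the estimator is linear in the responses,
$$\ell:=\rho^{-1}\langle s_n-s_M,s\rangle_{L_2(P^X)}=\ell_0+\sum_iw_i\eta_i ,$$
where $\ell_0$ and the $w_i$ depend only on the design. Adding $s(X_i)$ to each response adds $s$ to $s_n$, so $\sum_iw_is(X_i)=1$. Replacing $s$ by $-s$ if needed, we may assume $\ell_0\ge0$. On the event $\Omega=\{\sum_iw_i\eta_i\ge1\}$ we then have $\ell\ge1$, and hence $p_1\ge\rho$.

Let $\mathbb Q$ have density $\prod_i\big(1+s(X_i)\eta_i/\sigma^2(X_i)\big)$ with respect to the conditional law of the responses. Each factor lies in $[1/2,3/2]$. Under $\mathbb Q$, the $\eta_i$ are independent and bounded by $2A$, with means $s(X_i)$ and variances at least $\sigma_{\min}^2/2$.

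Thus $U=\sum_iw_i\eta_i-1$ is centered under $\mathbb Q$, and $\mathbb E_{\mathbb Q}U^4\le C(\mathbb E_{\mathbb Q}U^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$\mathbb Q(\Omega)\ge\frac{(\mathbb E_{\mathbb Q}|U|)^2}{4\,\mathbb E_{\mathbb Q}U^2}\ge\frac{(\mathbb E_{\mathbb Q}U^2)^2}{4\,\mathbb E_{\mathbb Q}U^4}\ge c .$$
Another application of Cauchy–Schwarz gives
$$\mathbb Q(\Omega)^2\le\mathbb P(\Omega\mid X_1,\dots,X_n)\prod_i\Big(1+\frac{s^2(X_i)}{\sigma^2(X_i)}\Big)\le\mathbb P(\Omega\mid X_1,\dots,X_n)\,e^{4x/\sigma_{\min}^2}.$$
This proves (1).

Integrating (H4) shows that $\|\varphi_k\|_1\le r/\sqrt D$ for some $k$. Take $s=\sqrt\rho\,\varphi_k$ and use $s^2\wedge1\le|s|$. This gives $\mathcal E(\rho)\le rn\sqrt{\rho/D}$. Together with $\mathcal E(\rho)\le n\rho$, it yields (2). ∎

**Proof of Theorem 2.** Choose $\delta\in(0,1)$, depending only on $\varepsilon$, such that
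$$\Big(\frac{1+\delta}{(1-\delta)^2(1+\varepsilon)}+\delta\Big)^{1/2}+2\delta<1.\tag{4}$$
Let $J$ be the number of eigenvalues of $G$ that are at most $1-\delta$. Put $\hat\Gamma=P_n(\sigma^2vv^\top)$, so that $\hat\Gamma\preceq A^2G$. By Hoeffding's inequality, with probability at least $1-e^{-cn}$,
$$\operatorname{tr}\hat\Gamma\le(1+\delta)\mathcal C.\tag{5}$$
Let $\beta=s_*-s_M$. Since $\beta^2\le4A^2$, the multiplicative Chernoff bound gives
$$\mathbb P\Big(\sum_i\beta^2(X_i)\ge2z\Big)\le e^{-cz}\qquad\text{for all }z\ge nB.\tag{6}$$

*Part (i).* Let $x=\mathcal E(\rho)\le n$. By enlarging $C$, we may assume $x\ge264$. By Lemmas 8 and 9, with probability at least $1-Ce^{-cx}$, the design satisfies (5) and
$$J\le\frac{CxD}n,\qquad\|G^{-1}\|\le\frac{264\,n\rho}x .$$
Fix such a design. Split $\hat b=b'+b''$ according to $e_i=\eta_i+\beta(X_i)$.

Treating separately the eigenvalues of $G$ above and below $1-\delta$, we find
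$$\mathbb E\big[|b'|^2\mid X_1,\dots,X_n\big]=\operatorname{tr}(G^{-2}\hat\Gamma)\le\frac{\operatorname{tr}\hat\Gamma}{(1-\delta)^2}+A^2J\|G^{-1}\| .$$
The last term is at most $CD\rho$, which is at most $\delta n\rho$ for $n\ge n_0$. Moreover, $|b'|$ is a convex function of the responses, with Lipschitz constant $\|G^{-1}\|^{1/2}$. By (T3), it exceeds its conditional mean by $\delta\sqrt{n\rho}$ with probability at most $e^{-cx}$.

Fitted values are an orthogonal projection in $\mathbb R^n$, so $\langle b'',Gb''\rangle\le\sum_i\beta^2(X_i)$. Apply (6) with $z=\delta^2x/528$, which the condition on the bias allows. This gives $|b''|\le\delta\sqrt{n\rho}$ outside a further event of probability $e^{-cx}$. By (4), we then have $|\hat b|<\sqrt{n\rho}$.

*Part (ii).* We have $\sqrt{np_2}=|\Pi(e_i)_{i\le n}|$, where $\Pi$ is the orthogonal projection of $\mathbb R^n$ onto $\{(s(X_i))_i:s\in M\}$. The norm of the noise part is convex and $1$-Lipschitz. With $G^+$ the pseudo-inverse, its conditional second moment is
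$$\operatorname{tr}(G^+\hat\Gamma)\le(1-\delta)^{-1}\operatorname{tr}\hat\Gamma+A^2J .$$
By Lemma 8, $J\le CD\rho$ with probability at least $1-e^{-n\rho}$. We conclude as in part (i), using (6) with $z=\delta^2n\rho/2$.

*Part (iii).* By Lemma 8, $J=0$ with probability at least $1-e^{-cn/D}$. In that case $np_1$ and $np_2$ are both at most $|S|^2/(1-\delta)^2$. By (T2), with probability at least $1-e^{-z}$,
$$|S|\le(1+\delta/4)\sqrt{\mathcal C}+C\sqrt z+Cz\sqrt{D/n}.$$
Take $z=c\min\{D,\sqrt n\}$ with $c$ small, so that $|S|^2\le(1+\delta)\mathcal C$. Since $\min\{D,n/D\}\le\min\{D,\sqrt n\}$, the claim follows from (4). ∎

**Proof of Theorem 3.** For $y=u\mathcal C$, the supremum defining $\mathcal I(y)$ is attained at the solution $t$ of
$$\operatorname{tr}\big(\Gamma(I+t\Gamma)^{-1}\big)=y.\tag{7}$$
The left side lies between $\mathcal C/(1+4A^2t)$ and $D/t$. Hence $c\le t\le C$, locally uniformly in $u\in(0,1)$. In particular, $\mathcal I(y)\le CD$ and $|\mathcal I'(y)|=t/2\le C$.

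*Upper bound.* Fix $T\ge1$. Choose a smooth even function $\chi$, nondecreasing on $\mathbb R_+$, with $\chi(z)\le z^2$ everywhere, $\chi(z)=z^2$ for $|z|\le T$, and $\chi$ constant for $|z|\ge2T$. Put $H(w)=\sum_k\chi(w_k)$. Then $H$ is $C_T$-Lipschitz for $|\cdot|_1$, and
$$H(w)\le\max_{|b|_\infty\le2T}\big(2\langle b,w\rangle-|b|^2\big)\le|w|^2 .$$

Fix $\gamma>0$, and a constant $L$ with $LD\ge\max\{y,\mathcal I(y)\}$. We claim that, on the events of Lemmas 10 and 11,
$$np\le y\quad\Longrightarrow\quad H(S)\le y+C_T\gamma D.\tag{8}$$
Consider first $p=p_2$. If $|b|_\infty\le2T$, then (H4) gives $\langle b,Gb\rangle\le4T^2r^2D$. Lemma 10 then gives $|\langle b,(G-I)b\rangle|\le C_T\gamma D$. Hence $np_2=\max f\ge H(S)-C_T\gamma D$.

For the true excess risk, suppose that $|\hat b|^2\le y$. Lemma 11 gives $\langle\hat b,G\hat b\rangle=f(\hat b)\le CD$. By Lemma 10,
$$|S-\hat b|_1=|(G-I)\hat b|_1\le C\gamma D.$$
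Since $H(\hat b)\le y$, this proves (8).

Next, Lemma 12 with $F=-tH/2$ gives
$$\mathbb Ee^{-tH(S)/2}=e^{o(D)}\,\mathbb Ee^{-tH(Z)/2}.$$
We have $e^{-t\chi(z)/2}\le e^{-tz^2/2}+e^{-tT^2/2}$. Expand the product over the coordinates. For $V\subset\{1,\dots,D\}$, let $\Gamma_{V^c}$ be the principal submatrix indexed by the complement of $V$. Fischer's determinant inequality gives
$$\det(I+t\Gamma)\le\det(I+t\Gamma_{V^c})\,(1+4A^2t)^{|V|}.$$
Therefore
$$\mathbb Ee^{-tH(Z)/2}\le\sum_Ve^{-tT^2|V|/2}\det(I+t\Gamma_{V^c})^{-1/2}\le\det(I+t\Gamma)^{-1/2}\big(1+Ce^{-cT^2}\big)^D .$$
By (8) and Markov's inequality,
$$\mathbb P(np\le y)\le e^{-c_\gamma n}+e^{-LD}+\exp\Big(-\mathcal I(y)+D\big(C_T\gamma+Ce^{-cT^2}+o(1)\big)\Big).$$
Let $n\to\infty$, then $\gamma\to0$, then $T\to\infty$.

*Lower bound.* Now take $y=u'\mathcal C$ with $0<u'<u$, and let $t$ solve (7). We construct a law $\mathbb Q$ of the sample that steers $S$ towards the origin. It is a discrete form of Föllmer's drift (see [12]).

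Put $T=(n/D)^{1/4}$ and $R_j=(I+t(1-j/n)\Gamma)^{-1}$. Under $\mathbb Q$, given the past, the $i$-th observation has density
$$1+\frac{\langle\theta_i,ev\rangle}{\sqrt n}$$
with respect to $P$. Here $\theta_i$ is $-tN_{i-1}$ with each coordinate clipped to $[-T,T]$, where $N_0=0$ and
$$N_i=\sum_{j\le i}R_j\Delta_j,\qquad\Delta_j=\frac{e_jv_j}{\sqrt n}-\frac{\Gamma\theta_j}n .$$
By (H4), these densities equal $1+O(T\sqrt{D/n})=1+o(1)$, uniformly. Until the end of the proof, expectations are under $\mathbb Q$.

The $\Delta_j$ are martingale differences with $|\Delta_j|\le C\sqrt{D/n}$. Their conditional covariances are $(\Gamma+o(1))/n$, uniformly in operator norm. By (T5), each coordinate of each $N_i$ has fourth moment at most $C$. Consequently,
$$\mathbb E|\theta_i+tN_{i-1}|^2\le CD/T^2=o(D).\tag{9}$$
The identity $I-t(1-j/n)\Gamma R_j=R_j$ gives
$$S=N_n+\frac\Gamma n\sum_i(\theta_i+tN_{i-1}).$$
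Hence $\mathbb E|S-N_n|^2=o(D)$.

The predictable compensator of $|N_n|^2$ is
$$\frac1n\sum_j\operatorname{tr}(\Gamma R_j^2)+o(D)=\int_0^1\operatorname{tr}\big(\Gamma(I+tz\Gamma)^{-2}\big)dz+o(D)=y+o(D),$$
by (7). The martingale part has variance at most
$$C\sum_j\Big(\frac{\mathbb E|N_{j-1}|^2}n+\frac{D^2}{n^2}\Big)=O(D).$$
Thus $|S|^2/y\to1$ in $\mathbb Q$-probability.

The conditional mean of $v_iv_i^\top$ is $I+o(1)$. By (T4) and (HD), $\|G-I\|\to0$ in $\mathbb Q$-probability. It follows that $\mathbb Q(np\le u\mathcal C)\to1$.

Finally, by the chain rule and (9),
$$\begin{aligned}\mathrm{KL}(\mathbb Q\|\mathbb P)&=\frac{1+o(1)}{2n}\sum_i\mathbb E\langle\theta_i,\Gamma\theta_i\rangle\\&=\frac{t^2}2\int_0^1z\operatorname{tr}\big(\Gamma^2(I+tz\Gamma)^{-2}\big)dz+o(D)\\&=\frac12\ln\det(I+t\Gamma)-\frac{ty}2+o(D).\end{aligned}$$
By (T6), $\ln\mathbb P(np\le u\mathcal C)\ge-\mathcal I(u'\mathcal C)-o(D)$. Let $u'\uparrow u$ and use the bound on $\mathcal I'$. ∎

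**Proof of Theorem 4.** In polar coordinates, $|Z|^2$ is a $\chi^2_D$ variable times an independent factor in $[\sigma_{\min}^2,4A^2]$. By Cramér's theorem,
$$-D^{-1}\ln\mathbb P(\chi_D^2\ge aD)\longrightarrow\tfrac12(a-1-\ln a)\mathbf 1_{a>1}.$$
The limit is Lipschitz, and the convergence is locally uniform by monotonicity. Hence, for $y=O(D)$, we have $\ln\mathbb P(|Z|^2\ge y)=O(D)$, and this quantity changes by at most $(C\delta+o(1))D$ when $y$ changes by $\delta D$. Moreover, for all large $u$,
$$\ln\mathbb P(|Z|^2\ge u\mathcal C)\le-cuD+o(D),\tag{10}$$
with $c$ independent of $u$.

Suppose that $D\ge a\sqrt n$ along a subsequence, for some $a>0$. By (2),
$$\ln\mathbb P(np_1\ge u\mathcal C)\ge-C\sqrt u\,D/a-C$$
for large $n$ in the subsequence, with $C$ independent of $u$. In view of (10), relation (3) fails for large $u$.

Suppose now that $D=o(\sqrt n)$. Fix $\delta,L>0$ and let $y=O(D)$. Choose a smooth $g:\mathbb R\to[-L,0]$ that equals $-L$ below $y/D-\delta$ and $0$ above $y/D$, with its first three derivatives bounded independently of $n$.

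Lemma 12 applies to $F(w)=Dg(|w|^2/D)$ with $\Lambda=O(\sqrt D)$. Its error term is $O(D^2/\sqrt n)=o(D)$. Therefore
$$\mathbb P(|S|^2\ge y)\le e^{o(D)}\big(\mathbb P(|Z|^2\ge y-\delta D)+e^{-LD}\big),$$
and the same holds with $S$ and $Z$ exchanged.

By (T4), $\|G-I\|\le\delta$ outside an event of probability $2De^{-c\delta^2n/D}$, which is at most $e^{-LD}$ for large $n$. When $\|G-I\|\le\delta$, both $np_1$ and $np_2$ equal $(1+O(\delta))|S|^2$. Taking $L$ large and then $\delta\to0$ proves (3) for both risks. ∎

### 7.3 Technical lemmas

The first lemma counts small eigenvalues. See [7] for related bounds on interior eigenvalues.

**Lemma 8.** *Assume (H3) and (HD), and fix $\delta\in(0,1)$. Let $J$ be the number of eigenvalues of $G$ that are at most $1-\delta$. For $n\ge n_0$ and all $x>0$,*
$$\mathbb P\Big(J>\frac{4r^2xD}{\delta^2n}\Big)\le e^{-x}.$$

**Proof.** For a symmetric matrix $Q$ and $1\le j\le D$, define $Q^{[j]}$ on $\bigwedge^j\mathbb R^D$ by
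$$Q^{[j]}(a_1\wedge\dots\wedge a_j)=\sum_la_1\wedge\dots\wedge Qa_l\wedge\dots\wedge a_j .$$
It depends linearly on $Q$, and its eigenvalues are the sums of $j$ eigenvalues of $Q$ with distinct indices. Since $vv^\top$ has rank at most one, $0\preceq(vv^\top)^{[j]}\preceq r^2D\,I$. The mean of this matrix is $jI$.

If $J\ge j$, then $\lambda_{\min}(G^{[j]})\le(1-\delta)j$. By (T4) and (HD),
$$\mathbb P(J\ge j)\le D^j\exp\Big(-\frac{\delta^2jn}{2r^2D}\Big)\le\exp\Big(-\frac{\delta^2jn}{4r^2D}\Big).$$
Take for $j$ the least integer above $4r^2xD/(\delta^2n)$. If it exceeds $D$, there is nothing to prove. ∎

The next lemma is the main step in Theorem 2(i). Truncated second moments and rank-one updates were used to bound smallest eigenvalues in [19, 22]. The determinant argument is familiar from recursive least squares [10]. The point here is that $x$ may be much smaller than $D$.

**Lemma 9.** *Assume (H3) and (HD). For $n\ge n_0$, $0<\rho\le1$ and $x=\mathcal E(\rho)$,*
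$$\mathbb P\Big(\lambda_{\min}(G)<\frac{x/132-1}{n\rho}\Big)\le2e^{-x/20}.$$

**Proof.** Put $n'=\lceil n/2\rceil$ and $\Sigma_i=\rho^{-1}I+\sum_{l\le i}v_lv_l^\top$. Let $W$ be the span of the eigenvectors of $\Sigma_{n'}$ with eigenvalue below $n/4$, and let $j=\dim W$. Lemma 8, applied to the first $n'$ observations with $\delta=1/2$, gives $j\le CxD/n$ with probability at least $1-e^{-x}$. We condition on such a first half.

*Step 1: few later observations have large leverage.* For $i>n'$, let $h_i=\langle v_i,\Sigma_{i-1}^{-1}v_i\rangle$. Let $V$ be the matrix whose columns are the $v_i$ with $h_i>1$, and let $k$ be their number.

Add only these observations to $\Sigma_{n'}$, in their original order. Omitting the others can only increase their leverages, so each addition at least doubles the determinant. Hence
$$2^k\le\det\big(I_k+V^\top\Sigma_{n'}^{-1}V\big).$$
The matrix $\Sigma_{n'}^{-1}$ is the sum of two positive semidefinite matrices. One has rank $j$ and norm at most $1$, and the other has norm at most $4/n$. For such matrices, $\det(I+Q+Q')\le\det(I+Q)\,e^{\operatorname{tr}Q'}$. Thus
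$$2^k\le(1+nr^2D)^j\exp(4kr^2D/n).$$
By (HD), for $n\ge n_0$,
$$k\le Cj\ln n\le\frac{Cx}{\ln n}\le\frac x{16}.$$

*Step 2: one direction.* Fix a unit vector $w\in W$, and set
$$m_i=\frac1{\langle w,\Sigma_i^{-1}w\rangle},\qquad a_i=m_i\Sigma_i^{-1}w .$$
Since $\langle a_i,w\rangle=1$, we have $|a_i|\ge1$. The Sherman–Morrison formula gives
$$m_i-m_{i-1}=\frac{m_i}{m_{i-1}}\cdot\frac{\langle a_{i-1},v_i\rangle^2}{1+h_i}\ge\frac{\langle a_{i-1},v_i\rangle^2}{1+h_i}.$$
With $\zeta_i=\big(\rho\langle a_{i-1},v_i\rangle^2\big)\wedge1$, it follows that
$$\rho m_n\ge\frac12\Big(\sum_{i>n'}\zeta_i-k\Big).$$

By the definition of $\mathcal E$, the conditional mean of $\zeta_i$ given the past is at least $x/n$. Since $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$ and $n-n'\ge n/3$,
$$\mathbb E\exp\Big(-\sum_{i>n'}\zeta_i\Big)\le e^{-x/5}.$$
Thus $\sum_{i>n'}\zeta_i\ge x/8$ with probability at least $1-e^{-3x/40}$. By Step 1, we then have $\langle w,\Sigma_n^{-1}w\rangle\le32\rho/x$.

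*Step 3: all directions.* The unit sphere of $W$ has a $1/2$-net with at most $5^j\le e^{x/40}$ points. Apply Step 2 to each of them. With probability at least $1-e^{-x/20}$, the compression of $\Sigma_n^{-1}$ to $W$ has norm at most $128\rho/x$.

Its compression to $W^\perp$ has norm at most $4/n\le4\rho/x$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Hence $\|\Sigma_n^{-1}\|\le132\rho/x$. Since $\Sigma_n=\rho^{-1}I+nG$, the lemma follows. ∎

**Lemma 10.** *Assume (H4) and (HD), and fix $\gamma>0$. For $n\ge n_0$, with probability at least $1-e^{-c_\gamma n}$,*
$$|(G-I)a|_1\le\gamma\sqrt D\,\big(|a|^2+\langle a,Ga\rangle\big)^{1/2}\qquad\text{for all }a\in\mathbb R^D .$$

**Proof.** By homogeneity, assume $|a|^2+\langle a,Ga\rangle=1$. Put $h=\langle a,v\rangle$. For $\theta\in\{-1,1\}^D$, put $g_\theta=\langle\theta,v\rangle$, so that $|g_\theta|\le r\sqrt D$. The left side equals $\max_\theta(P_n-P)(g_\theta h)$.

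Let $\bar h$ be $h$ clipped at $\pm3r/\gamma$. Then $|h-\bar h|\le\gamma h^2/(3r)$ and $(P_n+P)h^2=1$. Replacing $h$ by $\bar h$ therefore costs at most $\gamma\sqrt D/3$.

For fixed $\theta$, (T1) gives
$$\mathbb E\sup_{|a|\le1}|(P_n-P)(g_\theta\bar h)|\le\frac{4rD}{\sqrt n}\le\frac{\gamma\sqrt D}3 .$$
By the bounded differences inequality, this supremum exceeds $2\gamma\sqrt D/3$ with probability at most $e^{-2c_\gamma n}$. A union bound over the $2^D$ values of $\theta$ concludes. ∎

**Lemma 11.** *Assume (H1). For every $L>0$ there is $C=C(A,L)$ such that, with probability at least $1-e^{-LD}$, we have $f(b)\le CD$ for all $b$ with $|b|^2\le LD$.*

**Proof.** Put $h=\langle b,v\rangle/\sqrt n$, and let $\bar h$ be $h$ clipped at $\pm2A$. Since $|e|\le2A$, we have $2eh-h^2\le2e\bar h$, so $f(b)\le2nP_n(e\bar h)$. Moreover,
$$P(e\bar h)=P\big(e(\bar h-h)\big)\le Ph^2\le LD/n .$$
By (T1), $\mathbb E\sup_b|(P_n-P)(e\bar h)|\le CD/n$. The functions $e\bar h$ are bounded by $4A^2$ and have variance at most $CD/n$. Apply (T2) with $z=LD$. ∎

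The last lemma is a multiplicative form of Lindeberg's replacement method.

**Lemma 12.** *Assume (H1) and (H4). Let $F:\mathbb R^D\to\mathbb R$ be bounded and of class $C^3$. Suppose that $|\nabla F|\le L\sqrt D$, that the second and third differentials have operator norm at most $L$, and that $|\nabla F|_\infty\le\Lambda$ with $1\le\Lambda\le\sqrt{n/D}$. Then*
$$\big|\ln\mathbb Ee^{F(S)}-\ln\mathbb Ee^{F(Z)}\big|\le C_L\,\Lambda D\sqrt{D/n}.$$

**Proof.** Put $\delta=\sqrt{D/n}$. Let $\xi$ be either $e_1v_1/\sqrt n$ or $(e_1v_1+e_2v_2)/\sqrt{2n}$. In both cases, $\xi$ is centered, has covariance $\Gamma/n$, and satisfies $|\xi|\le|\xi|_1\le C\delta$. For fixed $w$,
$$F(w+\xi)-F(w)=\alpha_1+\alpha_2+O(\delta^3),$$
where $\alpha_1=\langle\nabla F(w),\xi\rangle$ and $\alpha_2=\frac12d^2F(w)[\xi,\xi]$. We have $|\alpha_1|\le C\Lambda\delta\le C$, $\mathbb E\alpha_1^2\le C\delta^2$ and $|\alpha_2|\le C\delta^2$. Hence, uniformly in $w$,
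$$\mathbb Ee^{F(w+\xi)-F(w)}=1+\mathbb E\alpha_2+\tfrac12\mathbb E\alpha_1^2+O(\Lambda\delta^3).$$

The explicit terms agree for the two choices of $\xi$, and the left side is bounded below by a positive constant. Exchanging one choice for the other therefore multiplies the expectation by $\exp O(\Lambda\delta^3)$.

After $n$ exchanges, the sample size has doubled and $\ln\mathbb Ee^{F(S)}$ has changed by $O(\Lambda D\sqrt{D/n})$. Repeat with $2n,4n,\dots$, keeping the model and $F$ fixed. The errors form a geometric series, and the central limit theorem identifies the limit as $\ln\mathbb Ee^{F(Z)}$. ∎

### 7.4 Probabilistic tools

Items (T1) to (T3) and (T6), and the scalar inequalities used above, follow from standard results in [5].

**(T1)** *Symmetrization and contraction.* If $\psi(X,Y,\cdot)$ is $L$-Lipschitz and vanishes at $0$, then
$$\mathbb E\sup_{|a|\le R}|(P_n-P)\psi(X,Y,\langle a,v\rangle)|\le4LR\sqrt{D/n}.$$

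**(T2)** *Bousquet's inequality.* Let $U=\sup_g|(P_n-P)g|$ over a separable class with $|g|\le b$ and $\operatorname{Var}g\le\nu$. For $\delta\in(0,1]$ and an absolute constant $C$, with probability at least $1-e^{-z}$,
$$U\le(1+\delta)\mathbb EU+\sqrt{2\nu z/n}+Cbz/(\delta n).$$

**(T3)** *Convex concentration.* A convex $L$-Lipschitz function of independent variables in $[-A,A]$ exceeds its mean by $z$ with probability at most $\exp(-z^2/(8A^2L^2))$.

**(T4)** *Matrix Chernoff and Freedman inequalities* [20, 21]. If $Q_i$ are independent $N\times N$ matrices with $0\preceq Q_i\preceq bI$ and $\sum\mathbb EQ_i=\mu I$, then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum Q_i\Big)\le(1-\delta)\mu\Big)\le Ne^{-\delta^2\mu/(2b)}.$$
Consider also a symmetric $N\times N$ martingale started at $0$, with increments of norm at most $b$ and predictable quadratic variation of norm at most $\nu$. Its norm exceeds $z$ with probability at most $2N\exp(-z^2/(2\nu+2bz/3))$. We apply this to $G$ with $b,\nu=O(D/n)$.

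**(T5)** *Burkholder–Rosenthal inequality* [3]. A real martingale started at $0$, with increments bounded by $b$ and predictable quadratic variation at most $\nu$, has fourth moment at most $C(\nu^2+b^4)$.

**(T6)** *Entropy inequality.* For every event $\Omega$ with $\mathbb Q(\Omega)>0$,
$$\ln\mathbb P(\Omega)\ge-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2}{\mathbb Q(\Omega)} .$$
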